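# Exactness Results and Polynomial Algorithms for Worst-case Linear Optimization over M-Matrix Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study worst-case linear optimization with an uncertain right-hand side $b_0+Qu$, when the costs are positive and the negative of the constraint matrix is a nonsingular M-matrix. The main example is the Eisenberg–Noe model of systemic risk with outside creditors. The dual feasible set is a deformed cube with $2^n$ vertices. We prove that, over this set, a linear relaxation with $O(n^2)$ variables and constraints exactly maximizes every quadratic whose Hessian is entrywise nonnegative. We also give the concave envelope of every convex supermodular function.

Suppose that the shocks are nonnegatively correlated, that is, $QQ^T\ge0$ entrywise. Then, for any number of risk factors, the worst case under a quadratic penalty is one linear program, and the worst-case expectation over a type-2 Wasserstein ball is one second-order cone program. Under a hard ellipsoidal constraint, the nonlinear semidefinite relaxation of Peng and Zhu is exact at all radii outside at most $n$ computable intervals. If $b_0\ge0$ and $QQ^T\ge b_0b_0^T$, it is exact at radius one and the problem is polynomially solvable. This threshold is sharp: with $(1-\eta)b_0b_0^T$ in its place, the problem is strongly NP-hard for every fixed $\eta\in(0,1)$.

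*Key words:* worst-case linear optimization; systemic risk; M-matrix; exact relaxation; concave envelope; computational complexity.

## 1. Introduction

Many risk measures are optimal values of linear optimization (LO) problems whose data are only partly known. In the clearing model of Eisenberg and Noe (2001), for instance, the loss of a banking system is the value of an LO problem with the banks' assets on the right-hand side. A stress test looks for the most damaging plausible change in those assets. This leads to the worst-case linear optimization problem

$$(\mathrm{WCLO}_p)\qquad \max_{\|u\|_p\le1}\ \varphi(b_0+Qu),\qquad \varphi(b):=\min\{c^Tx: Ax\le b,\ x\ge0\},$$

where $u\in\mathbb R^r$ collects the risk factors. Since $\varphi$ is convex, this is a convex maximization problem.

Peng and Zhu (2015) proved that $(\mathrm{WCLO}_2)$ is NP-hard and introduced a nonlinear semidefinite relaxation (NLSDR) for it. Luo et al. (2021) proved strong NP-hardness for every $p\in(1,\infty)$ and developed global algorithms for $p=2,\infty$. Their bound for $p=2$ is exponential in $r$, and they ran their branch-and-bound methods with $r\le10$. They asked for effective global algorithms for generic instances. Both papers also observed that the NLSDR is usually exact in experiments, although Luo et al. found systemic risk instances where it is not. Two questions arise: what structure makes the relaxation exact, and can it remove the exponential dependence on $r$?

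We identify such a structure. In the clearing model with outside creditors, $M=-A^T$ is a nonsingular M-matrix, and the dual feasible set is

$$P=\{y\in\mathbb R^n: y\ge0,\ My\le c\}.$$

The NLSDR contains the linear constraints $MY\le cy^T$, where $Y$ stands for $yy^T$. Our main result, Theorem 1, says that for every $y\in P$ these constraints have a greatest symmetric solution. That solution is the second moment of a probability distribution on the vertices of $P$ with mean $y$. The linear constraints alone are therefore exact for every quadratic with an entrywise nonnegative Hessian. Theorem 2 shows that the same distribution is extremal for every convex supermodular function.

The consequences for the ellipsoidal case are listed below. They hold for $c>0$, every nonsingular M-matrix and every $r$. All matrix inequalities written with $\le$ or $\ge$ are entrywise.

| Restriction on $u$ | Hypothesis | Result |
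|---|---|---|
| Quadratic penalty | $QQ^T\ge0$ | One LO problem (Corollary 1) |
| Budget in expectation | $QQ^T\ge0$ | One second-order cone program (Theorem 5) |
| Ball of any radius | $QQ^T\ge0$ | NLSDR exact outside at most $n$ intervals of radii (Theorem 4) |
| Unit ball | $b_0\ge0$, $QQ^T\ge b_0b_0^T$ | NLSDR exact; polynomial time (Theorem 3) |
| Unit ball | $b_0\ge0$, $QQ^T\ge(1-\eta)b_0b_0^T$ | Strongly NP-hard (Proposition 1) |

When $M=I$, the set $P$ is a box and Theorems 1 and 2 are classical. Supermodular quadratics are then maximized by a minimum cut or by the standard linearization (Picard and Ratliff (1975), Padberg (1989)). The envelope is the extension of Lovász (1983); see Tawarmalani et al. (2013) for subsets of the cube. These results rely on a lattice structure that is absent here. The set $P$ need not be closed under componentwise minima, and even a linear function need not induce a supermodular set function on its vertices.

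The decomposition of a point of $P$ into nested vertices is also known: Feldman and Topaloglu (2017) use it for the Markov chain choice model. To our knowledge, its extremal properties are new. Our proof of Theorem 1 is in the spirit of index theorems for bandits (Gittins (1979), Dumitriu et al. (2003)).

Supermodularity has been used in stress testing before. Banerjee and Feinstein (2022) use it to compare asset distributions with given marginals. Mukherjee and Panda (2026) obtain nested stress scenarios for elliptic equations by submodular minimization. If $Q\ge0$, discretizing $u$ and minimizing a submodular function as in Bach (2019) approximates our penalized problem in time polynomial in $1/\epsilon$ and the magnitude of the data. Our formulation is exact and compact, and it needs only $QQ^T\ge0$. Calafiore et al. (2026) treat $\ell_1$ and $\ell_\infty$ shocks by enumerating extreme directions. For general recourse matrices, the type-2 Wasserstein model has a copositive reformulation, which is then approximated (Hanasusanto and Kuhn (2018)).

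Section 2 presents the model and its hardness. Section 3 contains the two structural theorems. Sections 4 and 5 derive the algorithms, and Section 6 gives applications. Section 7 concludes. The proofs are collected in the supplement at the end.

## 2. The Model and Its Hardness

A square matrix with nonpositive off-diagonal entries is a *nonsingular M-matrix* if it has a nonnegative inverse. Its diagonal is then positive, and all its principal submatrices are nonsingular M-matrices (Berman and Plemmons (1994), Chapter 6). Except in Proposition 1(iii), we make the following assumption.

**Assumption 1.** *The matrix $M=-A^T\in\mathbb R^{n\times n}$ is a nonsingular M-matrix, and $c>0$.*

Complexity statements refer to rational data. We write $e$ for the vector of ones, $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ for the Euclidean norm.

The set $P$ contains $0$ and lies in $[0,M^{-1}c]$. LO duality gives

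$$\varphi(b)=\max_{y\in P}\,(-b^Ty)\qquad\text{for all } b\in\mathbb R^n.\tag{1}$$

Thus the worst-case value over the ball of radius $\rho$ is

$$V(\rho)=\max_{y\in P}\ \rho\|Q^Ty\|-b_0^Ty .\tag{2}$$

Problem $(\mathrm{WCLO}_2)$ is the case $\rho=1$. An optimal $y$ gives the worst shock $u=-\rho Q^Ty/\|Q^Ty\|$, or $u=0$ if $Q^Ty=0$. Our $y$ is the negative of the dual vector of Luo et al. (2021).

Multiplying each row of $My\le c$ by each $y_j\ge0$, as in Sherali and Alameddine (1992), gives the polyhedron

$$\mathcal R=\{(y,Y): y\in P,\ Y=Y^T,\ MY\le cy^T\}.$$

It contains $(y,yy^T)$ for every $y\in P$. In this notation, the NLSDR is

$$\begin{aligned}N(\rho)=\max\ & -b_0^Ty+\sqrt{(b_0^Ty)^2+\mathrm{Tr}\big((\rho^2QQ^T-b_0b_0^T)Y\big)}\\ \text{s.t. }&(y,Y)\in\mathcal R,\quad Y\ge0,\quad Y-yy^T\succeq0 .\end{aligned}\tag{3}$$

Clearly $V(\rho)\le N(\rho)$. The next result shows that Assumption 1 alone does not make the problem easy, and it marks the limits of Theorem 3 below.

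**Proposition 1.** *$(\mathrm{WCLO}_2)$ with $c=e$ is strongly NP-hard in each of the following cases.*

*(i) $A=-I$, $b_0>0$, $Q\ge0$ and $QQ^T\ge(1-\eta)b_0b_0^T$, for any fixed $\eta\in(0,1)$.*

*(ii) $A=-I$ and $b_0=0$, with no sign restriction on $Q$.*

*(iii) $A$ consists of two stacked copies of $-I$, $b_0=0$ and $Q\ge0$.*

## 3. The Chain Decomposition and Its Properties

For $S\subseteq[n]$, let $M_S$ be the corresponding principal submatrix. Define $v^S\in\mathbb R^n$ to equal $M_S^{-1}c_S$ on $S$ and zero elsewhere. In the clearing model, $v^S$ is the vector of marginal losses when $S$ is the set of defaulting banks.

**Lemma 1.** *The vector $v^S$ belongs to $P$ and has support $S$. If $y\ge0$ is supported in $S$ and $My\le tc$, then $y\le tv^S$. In particular, $v^S\le v^T$ whenever $S\subseteq T$.*

**Algorithm 1 (Chain Decomposition).**

**Input:** a point $y\in P$.

**Step 0.** Set $y^1=y$, $t_1=1$ and $k=1$.

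**Step 1.** Let $S_k$ be the support of $y^k$. If $S_k=\emptyset$, set $\lambda_k=t_k$ and stop.

**Step 2.** Set
$$\lambda_k=\min_{i\in S_k}\frac{y_i^k}{v_i^{S_k}},\qquad y^{k+1}=y^k-\lambda_kv^{S_k},\qquad t_{k+1}=t_k-\lambda_k .$$
Increase $k$ by one and return to Step 1.

**Lemma 2.** *Algorithm 1 returns at most $n+1$ sets $S_1\supsetneq S_2\supsetneq\cdots$ and weights $\lambda_k\ge0$ with $\lambda_1>0$, $\sum_k\lambda_k=1$ and $y=\sum_k\lambda_kv^{S_k}$.*

### 3.1. Quadratic Objectives

A point of $P$ is the mean of many distributions on $P$. Our main theorem shows that the chain decomposition maximizes all second moments at once, and that the constraints of $\mathcal R$ already certify this.

**Theorem 1.** *Under Assumption 1, let $y\in P$ have chain decomposition $(\lambda_k,S_k)$, and set*
$$Y(y)=\sum_k\lambda_k\,v^{S_k}(v^{S_k})^T .$$
*Then $(y,Y(y))\in\mathcal R$, and $Y\le Y(y)$ for every $(y,Y)\in\mathcal R$. Consequently, for every symmetric $H\ge0$ and every $h\in\mathbb R^n$,*

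$$\max_{y\in P}\ y^THy+h^Ty\ =\ \max_{(y,Y)\in\mathcal R}\ \mathrm{Tr}(HY)+h^Ty .\tag{4}$$

*If $(y,Y)$ is optimal on the right, every $v^{S_k}$ with $\lambda_k>0$ is optimal on the left.*

The matrix $H$ may be indefinite and may have any rank.

To see why the theorem holds, write $M=I-\Pi$ with $\Pi$ substochastic. By symmetry, each entry of $Y$ has two upper bounds:

$$Y_{ij}\le\min\Big\{c_iy_j+\sum_l\Pi_{il}Y_{lj},\ \ c_jy_i+\sum_l\Pi_{jl}Y_{il}\Big\}.$$

This is Bellman's inequality for a controller who has tokens at states $i$ and $j$ of a Markov chain and must move one of them. The chain decomposition ranks the states, and the proof shows that moving the token of higher rank is optimal.

### 3.2. Convex Supermodular Objectives

A function $f$ on $\mathbb R^n_+$ is *supermodular* if $f(x\vee y)+f(x\wedge y)\ge f(x)+f(y)$, where $\vee$ and $\wedge$ are the componentwise maximum and minimum. For $y\in P$, use its chain decomposition to define

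$$\hat f(y)=\sum_k\lambda_kf(v^{S_k}).$$

**Theorem 2.** *Under Assumption 1, let $f:\mathbb R^n_+\to\mathbb R$ be convex and supermodular. Then $\hat f$ is the smallest concave function that majorizes $f$ on $P$. If the values $f(v^S)$ are rational and computable in polynomial time, a global maximizer of $f$ over $P$ can be found in polynomial time.*

## 4. Global Algorithms for Ellipsoidal Uncertainty

### 4.1. The Penalized Model

We first charge for the size of the shock instead of bounding it. By (1), for $\gamma>0$,

$$G(\gamma):=\max_{u\in\mathbb R^r}\Big\{\varphi(b_0+Qu)-\frac{\|u\|^2}{4\gamma}\Big\}=\max_{y\in P}\ \gamma\|Q^Ty\|^2-b_0^Ty ,\tag{5}$$

and an optimal $y$ gives $u=-2\gamma Q^Ty$. The right-hand side also defines $G(0)$.

**Corollary 1.** *Under Assumption 1, if $QQ^T\ge0$, problem (5) is solved exactly by the LO problem in (4) with $H=\gamma QQ^T$ and $h=-b_0$. If $Q\ge0$, it remains polynomially solvable when each $u_t$ is restricted to a closed bounded interval.*

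### 4.2. Large Ellipsoids

For the hard constraint, the relevant matrix is $QQ^T-b_0b_0^T$, which already appears in (3).

To treat right-hand sides with negative entries, let $\bar x$ solve the nominal problem defining $\varphi(b_0)$, and let $\bar b=b_0-A\bar x\ge0$ be its slack vector. If $b_0\ge0$, then $\bar x=0$ and $\bar b=b_0$. The following algorithm adapts the bisection of Peng and Zhu (2015), with LO problems in place of semidefinite programs.

**Algorithm 2 (Linear Bisection).**

**Input:** $A,c,b_0,Q$ with $H:=QQ^T-\bar b\bar b^T\ge0$, and a tolerance $\epsilon>0$.

**Step 0.** Let $y^*$ be an optimal vertex in (1) for $b=b_0$. Set $\tau_l=0$ and $\tau_u=U:=\sum_{i,t}|Q_{it}|\,v_i^{[n]}$.

**Step 1.** If $\tau_u-\tau_l\le\epsilon$, stop and output $y^*$. Otherwise set $\tau=(\tau_l+\tau_u)/2$ and solve
$$\max\{\mathrm{Tr}(HY)-2\tau\bar b^Ty:\ (y,Y)\in\mathcal R,\ \bar x^T(c-My)=0\}.$$

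**Step 2.** If the optimal value exceeds $\tau^2$, set $\tau_l=\tau$ and $y^*=v^S$, where $S$ is the support of the optimal $y$. Otherwise set $\tau_u=\tau$. Return to Step 1.

**Theorem 3.** *Suppose that Assumption 1 holds.*

*(i) If $QQ^T\ge b_0b_0^T$, then $N(1)=V(1)$. This remains true when the constraints $Y\ge0$ and $Y-yy^T\succeq0$ are replaced by the requirement that the square root in (3) be real.*

*(ii) If $QQ^T\ge\bar b\bar b^T$, Algorithm 2 returns an $\epsilon$-optimal vertex of (2) with $\rho=1$ after $O(\log(2+U/\epsilon))$ iterations. An exactly optimal vertex can be found in polynomial time.*

Some factors of mixed sign can be allowed. Only these enter the exponent.

**Corollary 2.** *Under Assumption 1, let $b_0\ge0$, and let $R$ be a given matrix with $k$ nonzero columns such that $QQ^T-RR^T\ge b_0b_0^T$. Let $[z_l^i,z_u^i]$ be the range of $(R^Ty)_i$ over $P$. An $\epsilon$-optimal solution of $(\mathrm{WCLO}_2)$ can be found by solving*
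$$O\Big(\log(2+U/\epsilon)\prod_{i=1}^k\Big\lceil\frac{\sqrt k\,(z_u^i-z_l^i)}{\epsilon}\Big\rceil\Big)$$
*LO problems of the form (4).*

This has the form of the bound of Luo et al. (2021), with $k$ in place of $r$.

### 4.3. Ellipsoids of Any Radius

Now assume only $QQ^T\ge0$, with $Q\ne0$. The function $G$ is convex and piecewise linear on $[0,\infty)$. Let $\gamma_1<\dots<\gamma_J$ be its positive breakpoints, and put $\gamma_0=0$ and $\gamma_{J+1}=\infty$. For $j=0,\dots,J$, let $T_j$ be the union of all sets $S$ for which $v^S$ attains $G(\gamma_j)$. Set $\sigma_j=\|Q^Tv^{T_j}\|$.

**Theorem 4.** *Under Assumption 1, let $QQ^T\ge0$ and $Q\neq0$. Then $T_0\subsetneq\dots\subsetneq T_J$, so $J\le n$. These sets and the breakpoints can be computed in polynomial time. For $\rho>0$ the following hold.*

*(i) If $2\gamma_j\sigma_j\le\rho\le2\gamma_{j+1}\sigma_j$, then $v^{T_j}$ solves (2) and $N(\rho)=V(\rho)$.*

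*(ii) Otherwise $2\gamma_j\sigma_{j-1}<\rho<2\gamma_j\sigma_j$ for some $j\ge1$. The better of $v^{T_{j-1}}$ and $v^{T_j}$ then has objective value at least*
$$N(\rho)-\tfrac14\gamma_j(\sigma_j-\sigma_{j-1})^2 .$$

The nesting extends the familiar behavior of parametric minimum cuts (Gallo et al. (1989)). Under the hypotheses of the theorem, the NLSDR can fail only at radii that the penalized worst case jumps over, and its error is bounded quadratically in the jump. These intervals may be long, and Proposition 1(i) shows that they contain NP-hard problems.

## 5. The Model with a Budget in Expectation

The exceptional intervals disappear if the shock is random and its size is bounded on average. Given nominal scenarios $b^1,\dots,b^K$ and $p\in(1,\infty)$, define

$$W_p=\sup\Big\{\frac1K\sum_{k=1}^K\mathbb E\,\varphi(b^k+Qu^k):\ \frac1K\sum_{k=1}^K\mathbb E\|u^k\|_p^p\le\rho^p\Big\},\tag{6}$$

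where the supremum is over random vectors $u^1,\dots,u^K$. For $p=2$ and nonsingular $QQ^T$, this is the worst-case expectation over the type-2 Wasserstein ball of radius $\rho$ around the empirical distribution. The ground metric is the Mahalanobis distance defined by $QQ^T$.

**Theorem 5.** *Under Assumption 1, suppose that $Q\ge0$, or that $p=2$ and $QQ^T\ge0$. Let $1/p+1/q=1$ and $F(y)=\|Q^Ty\|_q^q$. Then $W_p$ is the value of the concave maximization problem*

$$\max_{y^1,\dots,y^K\in P}\ \rho\Big(\frac1K\sum_k\hat F(y^k)\Big)^{1/q}-\frac1K\sum_k(b^k)^Ty^k .\tag{7}$$

*It is attained by shocks $u^k$ that take at most $n+1$ values each. For $p=2$, it is the value of the second-order cone program*

$$\max\Big\{\rho s-\frac1K\sum_k(b^k)^Ty^k:\ s^2\le\frac1K\sum_k\mathrm{Tr}(QQ^TY^k),\ \ (y^k,Y^k)\in\mathcal R\ \ \forall k\Big\}.\tag{8}$$

No condition is placed on the radius or on the nominal scenarios.

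## 6. Some Application Examples

### 6.1. Worst-Case Systemic Risk

Let bank $i$ owe $L_{ij}\ge0$ to bank $j$ and $\ell_i\ge0$ to outside creditors, and let it hold outside assets $\hat b_i$. Let $x_i$ be the fraction of its debt on which it defaults. The clearing problem, in the form (29) of Luo et al. (2021) with outside debt included, has

$$M=\mathrm{diag}(Le+\ell)-L,\qquad b_0=\hat b+L^Te-Le-\ell,\qquad c=e .$$

Here $b_0$ is book equity and $\bar b$ is the equity left after nominal clearing.

Suppose that every bank has outside debt or reaches a bank with outside debt through a chain of liabilities. Then $M$ is weakly chained diagonally dominant, so Assumption 1 holds. No other condition on the network is needed. The condition $QQ^T\ge0$ holds, for example, when all exposures to the factors are long.

A closed, strongly connected network can be reduced to this case. There $Me=0$, so every vertex of $P$ has a zero coordinate. If the worst-case value is finite, it is therefore the largest of $n$ values, each obtained by deleting one bank's row and column. Each reduced instance satisfies Assumption 1.

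To interpret Theorem 3, view $QQ^T$ as a covariance matrix with positive diagonal. Let $\kappa_{ij}$ be the correlations, and let $\delta_i$ be the remaining equity of bank $i$ in standard deviations. At radius $\rho$, the hypothesis of part (ii) reads

$$\rho^2\kappa_{ij}\ge\delta_i\delta_j\qquad\text{for all } i,j .$$

This describes severe stress, since it requires $\rho\ge\delta_i$ for every bank. Corollary 1 and Theorems 4 and 5 have no such requirement.

This LO form of the clearing problem omits the constraint that payments be nonnegative. It agrees with the original model when outside assets stay nonnegative. Problems (5) and (6) allow unbounded shocks and so concern the LO form. The interval bounds in Corollary 1 can be used to keep the assets nonnegative.

### 6.2. Two-Stage Adjustable Robust Optimization

Let a first-stage decision $z$, such as a capital injection, lie in a nonempty rational polytope $\mathcal Z$. It costs $d^Tz$ and shifts each nominal right-hand side by $-Dz$. The goal is to minimize $d^Tz$ plus the worst-case second-stage value.

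**Corollary 3.** *Under Assumption 1, an $\epsilon$-optimal $z$ can be found in time polynomial in the input length and $\log(1/\epsilon)$ in either of the following cases.*

*(i) The second stage is (6) with $p=2$, and $QQ^T\ge0$.*

*(ii) The second stage is $(\mathrm{WCLO}_2)$, and the hypothesis of Theorem 3(ii) holds for every $z\in\mathcal Z$.*

## 7. Conclusions

Over the dual polytope of an M-matrix system, one distribution on a chain of vertices is extremal for all quadratics with nonnegative Hessians and for all convex supermodular functions. With nonnegatively correlated shocks, this gives exact compact formulations of the penalized and Wasserstein models for any number of risk factors. It also gives exactness conditions for the NLSDR and a sharp tractability threshold under a hard ellipsoidal constraint.

We have not performed numerical experiments. The random instances of Luo et al. (2021) have correlations of both signs, so our theorems do not explain the exactness observed on those instances. Another open question is whether (4) can be solved in strongly polynomial time, as it can when $M=I$.

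## Supplement: Proofs

We repeatedly use the following consequence of the sign pattern of $M$:

$$y\ge0\ \text{ and }\ y_i=0\quad\Longrightarrow\quad(My)_i\le0.\tag{9}$$

### Proof of Proposition 1

In (i) and (ii), $P=[0,1]^n$, so the maximum in (2) is attained at a binary vector.

(i) Take an instance of CLIQUE with $n\ge2$ vertices, adjacency matrix $\Gamma$ and target size $k\in[n]$. Put

$$B=\lceil n/\sqrt\eta\rceil,\qquad b_0=Be,\qquad\tau=nk,\qquad\mu=2B\tau+2n^2k-k+1 .$$

The columns of $Q$ are $B^2-n^2$ copies of $e$, the 0–1 incidence vector of each edge, and $\mu-\deg(i)$ copies of the $i$-th unit vector for each $i$. All data are polynomially bounded, and

$$QQ^T=(B^2-n^2)ee^T+\Gamma+\mu I\ \ge\ (1-\eta)b_0b_0^T .$$

For a binary $y$ with $s$ ones,

$$\|Q^Ty\|^2-(\tau+Bs)^2=y^T\Gamma y-(k-1)s-n^2(s-k)^2 .$$

Since $y^T\Gamma y\le s(s-1)$, this is at most $s(s-k)-n^2(s-k)^2$, which is negative for $s\ne k$. For $s=k$, it is nonnegative exactly when $y$ indicates a clique. Hence $V(1)\ge\tau$ if and only if there is a $k$-clique.

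(ii) Let $Q$ be the oriented vertex–edge incidence matrix of a graph. Then $V(1)^2$ is the size of a maximum cut.

(iii) The dual set is $\{y\ge0: y_{i,1}+y_{i,2}\le1\ \forall i\}$. Given a graph with edge set $E$, give each edge $\{i,j\}$ two columns of $Q$. The first has ones in rows $(i,1)$ and $(j,2)$, and the second in rows $(i,2)$ and $(j,1)$. Since $Q\ge0$, some optimal vertex selects exactly one row for each $i$, and so defines a cut. A cut edge contributes $4$ to $\|Q^Ty\|^2$, and any other edge contributes $2$. The squared optimal value is $2|E|$ plus twice the maximum cut size. ∎

### Proof of Lemma 1

We have $v^S\ge0$ because $M_S^{-1}\ge0$. The rows in $S$ are tight, and the others hold by (9). For $i\in S$, tightness gives $M_{ii}v_i^S\ge c_i>0$. For the second claim, multiply $M_Sy_S\le tc_S$ by $M_S^{-1}$. ∎

### Proof of Lemma 2

We show by induction that $y^k\ge0$, $t_k\ge0$ and $My^k\le t_kc$. This holds for $k=1$.

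Suppose that $S_k\ne\emptyset$. Lemma 1 gives $y^k\le t_kv^{S_k}$, so $0<\lambda_k\le t_k$. By the choice of $\lambda_k$, the vector $y^{k+1}$ is nonnegative and has strictly smaller support. For $i\in S_k$,

$$(My^{k+1})_i=(My^k)_i-\lambda_kc_i\le t_{k+1}c_i .$$

For $i\notin S_k$, the same bound follows from (9). The remaining claims follow by telescoping. ∎

### Proof of Theorem 1

The pair $(y,Y(y))$ is a convex combination of pairs $(v,vv^T)$ with $v\in P$, so it belongs to $\mathcal R$.

Say that $i$ *outranks* $j$ if every set $S_k$ containing $j$ also contains $i$. The sets are nested, so of any two indices, equal or not, at least one outranks the other.

Suppose that $i$ outranks $j$. For every $k$, either $i\in S_k$ or $j\notin S_k$. Therefore

$$\big(c_i-(Mv^{S_k})_i\big)\,v_j^{S_k}=0 .$$

Averaging with the weights $\lambda_k$ gives $(MY(y))_{ij}=c_iy_j$.

Now let $(y,Y)\in\mathcal R$ and put $Z=Y-Y(y)$. Then $Z$ is symmetric, and

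$$(MZ)_{ij}\le0\qquad\text{whenever } i\text{ outranks } j.\tag{10}$$

Let $w=M^{-1}e>0$, and let $\mu=\max_{i,j}Z_{ij}/(w_iw_j)$. By symmetry, the maximum is attained at a pair $(i,j)$ in which $i$ outranks $j$. For this pair, $Z_{ij}=\mu w_iw_j$ and $Z_{lj}\le\mu w_lw_j$ for all $l$. Since $M_{il}\le0$ for $l\ne i$,

$$(MZ)_{ij}=M_{ii}Z_{ij}+\sum_{l\ne i}M_{il}Z_{lj}\ \ge\ \mu w_j(Mw)_i=\mu w_j .$$

By (10), $\mu\le0$. Hence $Y\le Y(y)$.

For $H\ge0$, it follows that

$$\mathrm{Tr}(HY)+h^Ty\ \le\ \sum_k\lambda_k\Big((v^{S_k})^THv^{S_k}+h^Tv^{S_k}\Big).\tag{11}$$

Thus the right side of (4) is at most the left. The reverse inequality holds because $\mathcal R$ is a relaxation. At an optimal $(y,Y)$, inequality (11) forces every term of positive weight to be optimal. ∎

### Proof of Theorem 2

A convex supermodular function $g$ on $\mathbb R^n_+$ has increasing increments:

$$g(x+h)-g(x)\le g(x'+h)-g(x')\qquad\text{for } 0\le x\le x',\ h\ge0.\tag{12}$$

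If $h$ and $x'-x$ are each supported on one coordinate, this is convexity when the coordinates agree and supermodularity when they differ. The general case follows by telescoping.

Fix an ordering of the indices and relabel it as $1,\dots,n$. By Lemma 1, the points $v^{[0]}=0,v^{[1]},\dots,v^{[n]}$ are affinely independent. Let $a$ be the affine function that agrees with $f$ at these points, and put $g=f-a$. This function is convex and supermodular.

We prove by induction on $k$ that $g\le0$ on

$$P_k=\{y\in P: y\text{ is supported in }[k]\}.$$

The case $k=0$ is immediate. For the inductive step, Lemma 2 and convexity reduce the claim to $g(v^S)\le0$ for sets with $k\in S\subseteq[k]$. Put $T=[k-1]$ and

$$\delta=v^S-v^{S\setminus\{k\}},\qquad\Delta=v^{[k]}-v^T,\qquad\theta=\delta_k/\Delta_k,\qquad w=\theta\Delta-\delta .$$

Here $v^T$ denotes the vertex of the set $T$. Lemma 1 gives $\delta\ge0$ and $0<\theta\le1$. By the choice of $\theta$, the vector $w$ is supported in $T$.

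Let $j\in T$. Then $(M\Delta)_j=0$. Also, $(M\delta)_j=0$ if $j\in S$, and $(M\delta)_j\le0$ by (9) otherwise. Thus $M_Tw_T\ge0$, and hence $w\ge0$.

For a large integer $m$, the point $v^T-w/m$ is nonnegative. It satisfies the rows in $T$ because $M_Tw_T\ge0$, and the other rows by (9). So it lies in $P_{k-1}$. Since $g(v^T)=0$, the induction hypothesis gives

$$g(v^T)-g(v^T-w/m)\ge0 .$$

By (12), each of $m$ successive increments of $g$ in the direction $w/m$, starting at $v^T+\delta$, is then nonnegative. Consequently,

$$g(v^T+\delta)\le g(v^T+\theta\Delta)\le(1-\theta)g(v^T)+\theta g(v^{[k]})=0 .$$

Finally, $v^{S\setminus\{k\}}\le v^T$, so (12) and the induction hypothesis give

$$g(v^S)\le g(v^{S\setminus\{k\}})+g(v^T+\delta)-g(v^T)\le0 .$$

This completes the induction.

Every ordering thus defines an affine majorant $a$ of $f$ on $P$. Applying $a$ to the chain decomposition of $y$ shows that $a(y)\ge\hat f(y)$. Equality holds for any ordering whose initial segments include all the sets $S_k$. Hence $\hat f$ is the minimum of these affine majorants, so it is concave and majorizes $f$. Any other concave majorant is at least $\hat f$ by Jensen's inequality.

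For the algorithmic claim, consider the polyhedron $\{(y,t):y\in P,\ t\le\hat f(y)\}$. Its defining inequalities have polynomial encoding length, because each $a$ solves a rational linear system of polynomial size. Algorithm 1 identifies the smallest majorant at a given $y$, so it provides a separation routine. The routine is polynomial, since the weights also solve a rational linear system of polynomial size.

A linear function can be optimized in polynomial time over a rational polyhedron with these two properties (Grötschel et al. (1988), Theorem 6.4.9). We maximize $t$ and decompose the optimal $y$. Every vertex of positive weight maximizes $f$. ∎

### Proof of Corollary 1

The first claim follows from (5) and Theorem 1. With intervals $I_t$, the objective in $y$ becomes

$$-b_0^Ty+\sum_t\psi_t\big((Q^Ty)_t\big),\qquad\psi_t(s)=\max_{u\in I_t}\Big(-su-\frac{u^2}{4\gamma}\Big).$$

Each $\psi_t$ is convex and can be evaluated in rational arithmetic. A convex function of a linear form with nonnegative coefficients is supermodular. Theorem 2 therefore applies. ∎

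### Proof of Theorem 3

Write $V=V(1)$.

(i) Put $H=QQ^T-b_0b_0^T\ge0$. Every $y\in P$ satisfies $0\le\|Q^Ty\|\le V+b_0^Ty$. Squaring gives

$$y^THy-2Vb_0^Ty\le V^2 .$$

By (4), the same inequality holds on $\mathcal R$ with $\mathrm{Tr}(HY)$ in place of $y^THy$. Equivalently,

$$(b_0^Ty)^2+\mathrm{Tr}(HY)\le(V+b_0^Ty)^2 .$$

Since $V+b_0^Ty\ge0$, the objective of (3) is at most $V$ wherever it is defined on $\mathcal R$. The value $V$ is attained at $(y,yy^T)$ for an optimal $y$.

(ii) We first show that every optimal solution $y^\circ$ of (2) lies in the face

$$\mathcal F=\{y\in P:\bar x^T(c-My)=0\}.$$

Let $b^\circ=b_0+Qu$, where $u$ is the worst shock associated with $y^\circ$. The hypothesis implies $QQ^T\ge0$, so $b^\circ\le b_0$. Moreover, $y^\circ$ is optimal in (1) for $b^\circ$.

Let $x^\circ$ be primal optimal for $b^\circ$. It is also feasible for $b_0$. The feasible set $\{x\ge0:M^Tx\ge-b_0\}$ is closed under componentwise minima, because the off-diagonal entries of $M$ are nonpositive. Thus $\bar x\wedge x^\circ$ is feasible for $b_0$. Since $c>0$ and $\bar x$ is optimal, $\bar x\le x^\circ$. Complementary slackness now gives

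$$0\le\bar x^T(c-My^\circ)\le(x^\circ)^T(c-My^\circ)=0,$$

so $y^\circ\in\mathcal F$.

On $\mathcal F$, the objective of (2) equals $\varphi(b_0)+\bar f(y)$, where

$$\bar f(y)=\|Q^Ty\|-\bar b^Ty .$$

By complementary slackness, the initial $y^*$ lies in $\mathcal F$ and satisfies $\bar b^Ty^*=0$. Hence $0\le\bar f(y^*)\le\max_{\mathcal F}\bar f\le U$.

For $\tau\ge0$ we have $\tau+\bar b^Ty\ge0$, and therefore

$$\bar f(y)>\tau\quad\Longleftrightarrow\quad y^THy-2\tau\bar b^Ty>\tau^2 .$$

If $y\in\mathcal F$, every vertex of positive weight in its chain decomposition lies in $\mathcal F$. By (11), Step 1 thus maximizes this quadratic over $\mathcal F$ exactly, and the vertex chosen in Step 2 is a maximizer. The algorithm maintains

$$\tau_l\le\bar f(y^*)\le\max_{\mathcal F}\bar f\le\tau_u,$$

which proves the first claim.

The objective value at each vertex has the form $\alpha+\sqrt\beta$, with rational $\alpha,\beta$ of polynomial encoding length. A nonzero difference of two such values is a root of a nonzero integer polynomial of degree at most four, with coefficients of polynomial length. By the standard root bound, its absolute value is at least $2^{-\pi}$, where $\pi$ is a polynomial in the input length. Taking $\epsilon<2^{-\pi}$ gives an exactly optimal vertex. ∎

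### Proof of Corollary 2

Divide the box $\prod_i[z_l^i,z_u^i]$ into cells with sides at most $\epsilon/\sqrt k$. Put $H=QQ^T-RR^T-b_0b_0^T\ge0$. For a cell center $\xi$ and $\tau\ge0$, the function

$$\|Q^Ty\|^2-\|R^Ty-\xi\|^2-(\tau+b_0^Ty)^2$$

equals $y^THy$ plus an affine function. Theorem 1 maximizes it over $P$.

If the maximum is positive for some $\xi$, we obtain a point whose objective value in (2) exceeds $\tau$. Otherwise, choosing the center nearest to $R^Ty$ shows that

$$\|Q^Ty\|^2\le(\tau+b_0^Ty)^2+\epsilon^2/4\qquad\text{for all } y\in P,$$

so $V(1)\le\tau+\epsilon/2$. Starting from $y=0$, bisect $[0,U]$ until its length is at most $\epsilon/2$. ∎

### Proof of Theorem 4

Fix $\gamma\ge0$, and average the pairs $(v^S,v^S(v^S)^T)$ over all $S$ attaining $G(\gamma)$. The average is optimal for the corresponding LO problem (4). The support of its first component is the union of those sets. By Theorem 1 and $\lambda_1>0$, this union also attains $G(\gamma)$.

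By Lemma 1 and $QQ^T\ge0$, the slope $\|Q^Tv^S\|^2$ is nondecreasing in $S$. Hence $T_j$ has the largest slope among the sets optimal at $\gamma_j$, and it remains optimal up to $\gamma_{j+1}$. For $j<J$ this gives $T_j\subseteq T_{j+1}$. The inclusion is strict because the slope increases at a breakpoint.

Each evaluation of $G$ through (4) yields a supporting line. Evaluating $G$ at intersections of the lines found so far finds all breakpoints with $O(n)$ evaluations (Eisner and Severance (1976)). Every such intersection has polynomial encoding length, so we can start from $0$ and from a polynomial-length upper bound on all of them. By Theorem 1, $i\in T_j$ exactly when $y_i$ can be positive on the optimal face of the LO problem at $\gamma_j$. This is decided by one more LO problem.

For a feasible point of (3), the semidefinite constraint gives $(b_0^Ty)^2\le b_0^TYb_0$. Its objective value is therefore at most $-b_0^Ty+\rho\sqrt{\mathrm{Tr}(QQ^TY)}$. Using $\rho\sqrt t\le\gamma t+\rho^2/(4\gamma)$ and Theorem 1, we obtain

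$$N(\rho)\le G(\gamma)+\frac{\rho^2}{4\gamma}\qquad\text{for every }\gamma>0.$$

If $v^{T_j}$ attains $G(\gamma)$, its objective value in (2) is

$$G(\gamma)+\rho\sigma_j-\gamma\sigma_j^2\ \ge\ N(\rho)-\gamma\Big(\sigma_j-\frac{\rho}{2\gamma}\Big)^2.\tag{13}$$

Since $Q\ne0$ and $P$ is full-dimensional, $\sigma_J>0$. The two cases therefore cover all $\rho>0$. In case (i), apply (13) with $\gamma=\rho/(2\sigma_j)$. In case (ii), take $\gamma=\gamma_j$. Both $T_{j-1}$ and $T_j$ are optimal there, and one of $\sigma_{j-1},\sigma_j$ is within $(\sigma_j-\sigma_{j-1})/2$ of $\rho/(2\gamma_j)$. ∎

### Proof of Theorem 5

Under either hypothesis, $F$ is convex and supermodular on $\mathbb R^n_+$. By Theorem 2, $\hat F$ is a concave majorant of $F$ on $P$, so the objective of (7) is concave.

Take feasible shocks $u^k$. Let $\tilde y^k$ be the first optimal vertex, in a fixed order, of (1) for $b^k+Qu^k$. Put $y^k=\mathbb E\tilde y^k$. By Hölder's inequality, the objective of (6) is at most

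$$\rho\Big(\frac1K\sum_k\mathbb EF(\tilde y^k)\Big)^{1/q}-\frac1K\sum_k(b^k)^Ty^k .$$

Jensen's inequality gives $\mathbb EF(\tilde y^k)\le\hat F(y^k)$. Hence $W_p$ is at most the value of (7).

Conversely, let $(y^k)$ solve (7), and draw $\tilde y^k$ according to the chain decomposition of $y^k$. Put $s=(K^{-1}\sum_k\hat F(y^k))^{1/q}$. If $s=0$, take $u^k=0$. Otherwise define, componentwise,

$$u^k=-\rho\,s^{1-q}\,\mathrm{sign}(Q^T\tilde y^k)\,|Q^T\tilde y^k|^{q-1}.$$

Then $\|u^k\|_p^p=\rho^ps^{-q}F(\tilde y^k)$, so the budget holds with equality. By (1),

$$\varphi(b^k+Qu^k)\ge-(b^k)^T\tilde y^k+\rho s^{1-q}F(\tilde y^k).$$

Averaging shows that these shocks attain the value of (7). Each takes at most $n+1$ values.

For $p=2$, Theorem 1 gives $\hat F(y)=\max\{\mathrm{Tr}(QQ^TY):(y,Y)\in\mathcal R\}$. This turns (7) into (8). ∎

### Proof of Corollary 3

By (2) and (8), the first-stage objective is a maximum of affine functions of $z$. Their gradients are $d+D^Ty$ with $y\in P$; in case (i), $y$ is the average of the $y^k$. The objective is therefore convex, with a Lipschitz constant of polynomial encoding length.

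At any $z\in\mathcal Z$, a $\delta$-optimal second-stage solution gives an affine minorant that is within $\delta$ of the objective at $z$. In case (ii), Algorithm 2 supplies such a solution.

In case (i), fixing $s\in[0,\|Q^Tv^{[n]}\|]$ makes (8) a feasible LO problem. Its value is $\rho s+\chi(s^2)$, where $\chi$ is concave, nonincreasing and piecewise linear, with slopes of polynomial encoding length. This value is concave in $s$, so a one-dimensional search gives a $\delta$-optimal solution.

Both routines take time polynomial in the input length and $\log(1/\delta)$. The ellipsoid method for convex minimization (Grötschel et al. (1988)), run in the affine hull of $\mathcal Z$, completes the proof. ∎

## References

Bach, F. 2019. Submodular functions: from discrete to continuous domains. *Math. Program.* **175** 419–459.

Banerjee, T., Z. Feinstein. 2022. Pricing of debt and equity in a financial network with comonotonic endowments. *Oper. Res.* **70(4)** 2085–2100.

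Berman, A., R. J. Plemmons. 1994. *Nonnegative Matrices in the Mathematical Sciences*. SIAM, Philadelphia.

Calafiore, G. C., M. Della Rossa, A. Proskurnikov. 2026. Worst-case contagion in financial networks: MILP clearing and robust loss analysis. arXiv:2611.10607.

Dumitriu, I., P. Tetali, P. Winkler. 2003. On playing golf with two balls. *SIAM J. Discrete Math.* **16(4)** 604–615.

Eisenberg, L., T. Noe. 2001. Systemic risk in financial systems. *Manag. Sci.* **47(2)** 236–249.

Eisner, M. J., D. G. Severance. 1976. Mathematical techniques for efficient record segmentation in large shared databases. *J. ACM* **23(4)** 619–635.

Feldman, J. B., H. Topaloglu. 2017. Revenue management under the Markov chain choice model. *Oper. Res.* **65(5)** 1322–1342.

Gallo, G., M. D. Grigoriadis, R. E. Tarjan. 1989. A fast parametric maximum flow algorithm and applications. *SIAM J. Comput.* **18(1)** 30–55.

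Gittins, J. C. 1979. Bandit processes and dynamic allocation indices. *J. R. Stat. Soc. B* **41(2)** 148–177.

Grötschel, M., L. Lovász, A. Schrijver. 1988. *Geometric Algorithms and Combinatorial Optimization*. Springer, Berlin.

Hanasusanto, G. A., D. Kuhn. 2018. Conic programming reformulations of two-stage distributionally robust linear programs over Wasserstein balls. *Oper. Res.* **66(3)** 849–869.

Lovász, L. 1983. Submodular functions and convexity. *Mathematical Programming: The State of the Art*. Springer, Berlin, 235–257.

Luo, H., X. Ding, J. Peng, R. Jiang, D. Li. 2021. Complexity results and effective algorithms for worst-case linear optimization under uncertainties. *INFORMS J. Comput.* **33(1)** 180–197.

Mukherjee, D., A. A. Panda. 2026. Supermodularity and robust optimization in elliptic PDEs. arXiv:2611.02573.

Padberg, M. 1989. The Boolean quadric polytope: some characteristics, facets and relatives. *Math. Program.* **45** 139–172.

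Peng, J., T. Zhu. 2015. A nonlinear semidefinite optimization relaxation for the worst-case linear optimization under uncertainties. *Math. Program.* **152** 593–614.

Picard, J.-C., H. D. Ratliff. 1975. Minimum cuts and related problems. *Networks* **5(4)** 357–370.

Sherali, H. D., A. Alameddine. 1992. A new reformulation-linearization technique for bilinear programming problems. *J. Glob. Optim.* **2** 379–410.

Tawarmalani, M., J.-P. P. Richard, C. Xiong. 2013. Explicit convex and concave envelopes through polyhedral subdivisions. *Math. Program.* **138** 531–577.
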